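# Nonzero link weights can collapse the controllable subspace of well-connected temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural controllability describes a temporal network for almost all link weights, and predicts that one input controls a finite fraction of a supercritical random network. We ask how much of this control survives for *all* nonzero real weights. If every time step is a suitable expander, one input controls all $N$ nodes within $N$ steps for almost all weights, yet some nonzero weights confine $m$ inputs to $O(m\log N)$ dimensions. For random $d$-regular networks with fixed $d\ge m+2$ and control times between $\log_dN$ and $N^2$, the smallest possible dimension is $(1+o(1))\,m\log_dN$ with high probability. For Poisson networks with fixed average degree $c\ge C(\eta)m$ and control times of at least $\log_cN$, it is within a factor $1\pm\eta$ of $m\log_cN$ with high probability.

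## I. Introduction

The links of a complex system are usually better known than their weights. Structural controllability is useful because its conclusions depend only on the links and hold for almost all weights [1,2]. Pósfai and Hövel [3] carried this approach over to temporal networks. Their independent path theorem expresses the number of controllable nodes through disjoint time-respecting paths. In random temporal networks they found a phase transition at average degree one, above which a single input controls a finite fraction of the nodes.

The restriction to almost all weights cannot simply be dropped. Suppose that $A$ sends a signal to $B$ and $C$, and that both forward it to $D$ one step later. For special weights the two copies cancel, and $A$ has no influence on $D$. This example relies on a short cycle, however, and sparse random networks have few of those. Moreover, the rank of a sparse random matrix is insensitive, to leading order, to nonzero entries prescribed in advance [4]. One might therefore expect exceptional weights to remove only a small part of the giant controllable subspace.

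Guarantees for all nonzero weights are the subject of strong structural controllability [5]. Conditions for complete control in this sense are known for time-varying systems [6] and temporal networks [7]. When control is incomplete, the worst-case dimension has been bounded from below in static networks, using distances [8,9] and zero forcing [10,11]. Upper bounds require a construction of bad weights, and we know of no earlier one for random temporal networks.

Here we show that exceptional weights can remove all but a logarithmic part of the controllable subspace. We prove this for every temporal network whose time steps satisfy an expansion condition. We find the exact leading term for random regular networks of degree at least $m+2$, where $m$ is the number of inputs. We also treat the Poisson networks of Ref. [3] at large average degree. In these networks, "almost all weights" can be improved to "all nonzero weights" only by replacing a dimension of order $N$ with one of order $\log N$.

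## II. Strong structural controllability of temporal networks

We use the layered representation of Ref. [3]. Each layer $t=1,\dots,\Delta t$ contains a copy of each of the $N$ nodes, and we call these copies *vertices*. The links of time step $t$ point from layer $t$ to layer $t+1$. Each temporal link has its own real weight, and the dynamics is
$$x(t+1)=\mathbf A(t)x(t)+\mathbf B(t)u(t).$$

We fix $m\ge1$ input nodes, whose copies are the *intervention points*. If $\mathcal B$ is the span of their unit vectors, the states reachable from zero form the spaces
$$\mathcal C_1=\mathcal B,\qquad \mathcal C_{t+1}=\mathbf A(t)\,\mathcal C_t+\mathcal B .\tag{1}$$
The dimension of $\mathcal C_{\Delta t}$ is the rank of the temporal controllability matrix. It equals the largest number of nodes whose final states can be set independently. We compare
$$N_{\rm C}=\max\dim\mathcal C_{\Delta t},\qquad N_{\rm S}=\min\dim\mathcal C_{\Delta t},$$
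where both extremes are taken over all assignments of nonzero weights to the links. By the independent path theorem [3], $N_{\rm C}$ is the largest number of independent (vertex-disjoint) paths from intervention points to the last layer. The number $N_{\rm S}$ is what the links alone guarantee.

Let $\Gamma(U)$ be the set of in-neighbors of $U$. For $0<\theta\le1$, we call a time step *$(\theta,m)$-expanding* if every nonempty set $U$ in its later layer satisfies
$$|\Gamma(U)|\ \ge\ \min\Big\{N,\ |U|+\max\big(m,\ \theta\min(|U|,N-|U|)\big)\Big\}.\tag{2}$$

**Theorem 1.** *Suppose that every time step is $(\theta,m)$-expanding. Then $N_{\rm C}=N$ for $\Delta t\ge N$, whereas for every $\Delta t$*
$$N_{\rm S}\le 2\lceil 2m/\theta\rceil\,(1+\log N).$$
*Nonzero weights meeting this bound can be obtained from almost every weight configuration by changing the weights of at most $m$ incoming links of each vertex.*

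Condition (2) needs no short cycles, and it is preserved when links or hubs are added.

All proofs are in the Supplementary Information. The idea is that the inputs add $m$ dimensions per step, while $m$ adjustable weights per vertex suffice to annihilate $m$ dimensions. The difficulty is to repeat this indefinitely without forcing any weight to vanish. We do so by enclosing $\mathcal C_t$ in a space of logarithmic dimension whose coordinates remain sufficiently independent.

## III. Analytical results for model networks

In both models below, the time steps are independent and the input nodes are chosen before the network is drawn. The parameters $m$, $d$ and $c$ stay fixed as $N\to\infty$, while $\Delta t$ may depend on $N$. We write *whp* for "with probability tending to one".

In the *regular model*, the pattern of $\mathbf A(t)$ is a uniformly random zero-one matrix with all row and column sums equal to $d$.

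**Theorem 2.** *Let $d\ge m+2$ and $\log_dN\le\Delta t\le N^2$. In the regular model, whp*
$$N_{\rm S}=(1+o(1))\,m\log_dN .$$
*If also $\Delta t\ge N$, then whp $N_{\rm C}=N$.*

For example, one input to a random 3-regular network generically controls every node, but only about $\log_3N$ dimensions are guaranteed. The constant has a simple meaning. An intervention needs about $\log_dN$ steps to spread over the network. Until then it reaches some vertices along a unique path and cannot be cancelled. To leading order, nothing more is protected.

In the *Poisson model*, each of the $N^2$ possible links of a time step is present independently with probability $c/N$. This is the Erdős–Rényi case of Ref. [3], in its version with independent links. For $c>1$, let $S_{\rm out}$ be the positive solution of $1-S_{\rm out}=e^{-cS_{\rm out}}$.

**Theorem 3.** *Consider the Poisson model, and let $0<\eta<1$.*

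*(a) If $c>1$ and $\Delta t\ge\log_cN$, then whp $N_{\rm S}\ge(S_{\rm out}-\eta)\,m\log_cN$.*

*(b) There is a constant $C(\eta)$ such that, for $c\ge C(\eta)m$ and any $\Delta t$, whp $N_{\rm S}\le(1+\eta)\,m\log_cN$. For such $c$ and $\Delta t\ge N$, whp $N_{\rm C}\ge\lfloor N/200\rfloor$.*

Since $S_{\rm out}\to1$ as $c\to\infty$, the two bounds on $N_{\rm S}$ match in this limit.

Part (b) needs a different construction. A finite fraction of the vertices have exactly one incoming link, and such a vertex can cancel nothing. We arrange for signals to be cancelled ahead of schedule, before they arrive at these vertices.

## IV. Conclusions

In the networks covered by our upper bounds, the giant controllable subspace is a property of typical weights. The links alone guarantee only logarithmically many dimensions, even when generic weights give complete control.

Our weights depend on the network and the inputs. They may have either sign, and we do not bound their magnitudes. We have not decided whether positive weights can cause the same collapse. Our upper bounds also leave out Poisson networks near $c=1$ and the scale-free model of Ref. [3]. Finally, a vertex of in-degree $d$ has $d-1$ adjustable weight ratios. This suggests that regular networks with $m\ge d\ge3$ retain a giant controllable subspace for all nonzero weights, but we have no proof.

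## V. Supplementary Information

### A. Notation and standard tools

For a subspace $E\subseteq\mathbb R^N$, let $Z$ be a matrix whose columns are a basis of $E$. We write $\rho_E(U)$ for the rank of the rows of $Z$ indexed by $U$. This number cannot decrease when $E$ is enlarged.

Real numbers are *generic over a field* $\mathbb F$ if they are algebraically independent over $\mathbb F$. A nonzero rational function over $\mathbb F$ is defined and nonzero at such a point. Almost every weight configuration is generic over $\mathbb Q$.

Besides the theorems of Hall and Menger, we use two classical results.

* *Rado's theorem* [12]. A finite family of finite sets of vectors has linearly independent representatives if, for every $j$, any $j$ of the sets together span at least $j$ dimensions.
* *Lindström's lemma* [13]. The minor of $\mathbf A(t-1)\cdots\mathbf A(s)$ with columns $X$ and rows $Y$ is a signed sum of weight products over the systems of independent paths from $X$ to $Y$.

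### B. Expanding networks

#### 1. A single time step

The next two lemmas adapt Lovász's geometric form of Dilworth truncation [14]. We prove them directly, because we also need every weight to be nonzero.

Assume that every vertex of the later layer has at least $m+1$ in-neighbors, and that $\rho_E(S)=|S|$ whenever $|S|\le m+1$. Call a set $U$ in the later layer *admissible* if
$$\rho_E(\Gamma(U'))\ge|U'|+m\quad\text{for every nonempty }U'\subseteq U.$$

**Lemma 1.** *There are nonzero weights such that $\dim\mathbf AE\le\dim E-m$ and $\rho_{\mathbf AE}(U)=|U|$ for every admissible $U$.*

*Proof.* Call a $(\dim E)\times m$ matrix $G$ *regular* if all $m\times m$ minors of $ZG$ are nonzero. Each minor is a nonzero polynomial in $G$, so regular matrices exist.

At each vertex choose $m$ incoming *pivot* links, and let $\xi$ list the weights of all other links. For regular $G$ and arbitrary $\xi$, the equation $\mathbf AZG=0$ determines the pivot weights uniquely. This defines a rational matrix function $\mathbf A(G,\xi)$, which annihilates an $m$-dimensional subspace of $E$.

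Every vertex has a non-pivot link. By Cramer's rule, the weight of this link enters each pivot weight of the vertex with a coefficient equal, up to sign, to a ratio of two minors of $ZG$. Hence no weight vanishes identically.

Now let $U$ be admissible, and let $\mathbf A_U$ denote the corresponding rows. Fix a set $S$ of $m$ nodes, and apply Rado's theorem to the rows of $Z$ modulo the span of the rows $Z_S$. It gives one in-neighbor for each $v\in U$ such that their rows, together with $Z_S$, are independent. Therefore, for almost every $\mathbf A_U$ supported on the links, the rows of $\mathbf A_UZ$ and $Z_S$ are independent for all $S$ simultaneously.

Fix such an $\mathbf A_U$. Every $Z_S$ has rank $m$ on $\ker(\mathbf A_UZ)$, so some regular $G$ has all its columns in this kernel. Setting the other rows of $\mathbf A$ to zero gives a value of $\mathbf A(G,\xi)$ at which $\mathbf A_UZ$ has rank $|U|$. Thus some maximal minor of $\mathbf A_UZ$ is a nonzero rational function of $(G,\xi)$.

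The requirements of the lemma now amount to the nonvanishing of finitely many nonzero rational functions. They hold whenever $(G,\xi)$ is generic over the field generated by the entries of $Z$. ∎

**Lemma 2.** *With these weights, every set $U$ has a partition $U_0,U_1,\dots,U_n$, with $U_0$ possibly empty, such that*
$$\rho_{\mathbf AE}(U)\ge|U_0|+\sum_{i=1}^n\big(\rho_E(\Gamma(U_i))-m\big).$$
*Moreover, $|U_0|+n\le\dim E$, and $|\Gamma(U_i)\cap\Gamma(U_j)|<m$ for $1\le i<j\le n$.*

*Proof.* Let $I$ be a maximal admissible subset of $U$. Write $\Sigma(J)$ for the span of the rows of $Z$ indexed by $\Gamma(J)$. Call a nonempty $J\subseteq I$ *tight* if $\dim\Sigma(J)=|J|+m$.

If $J,J'$ are tight and $\dim(\Sigma(J)\cap\Sigma(J'))\ge|J\cap J'|+m$, the dimension formula shows that $J\cup J'$ is tight. By admissibility, this condition holds whenever $J$ and $J'$ intersect. Hence the maximal tight sets $J_1,\dots,J_n$ are disjoint, and their spans meet pairwise in fewer than $m$ dimensions.

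For $v\in U\setminus I$, maximality gives $J\subseteq I$ with $\dim\Sigma(J\cup\{v\})\le|J|+m$. Since $\dim\Sigma(\{v\})\ge m+1$, the set $J$ is nonempty. It is therefore tight, and $\Sigma(\{v\})\subseteq\Sigma(J)\subseteq\Sigma(J_i)$ for some $i$. Assign $v$ to one such $i$.

Let $U_i$ consist of $J_i$ and the vertices assigned to $i$, and put $U_0=I\setminus\bigcup J_i$. The right-hand side of the claimed inequality equals $|I|$, and Lemma 1 gives $|U_0|+n\le|I|\le\rho_{\mathbf AE}(U)\le\dim E$. The intersection bound holds because any $m$ rows of $Z$ are independent. ∎

#### 2. Proof of Theorem 1

Put $K=\lceil2m/\theta\rceil$. We may assume $N>2K(1+\log N)$ when bounding $N_{\rm S}$. Define
$$\delta_i=\min\Big\{1,\frac K{\min(i,N+1-i)}\Big\},\qquad \psi(u)=\sum_{i=1}^u\delta_i,\qquad r=\lceil\psi(N)\rceil .$$
Then $\psi(N)\le2K(1+\log(N/K))$, so $r\le2K(1+\log N)$. We need two properties of $\psi$.

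First, $\psi$ is subadditive. The sequence $\delta_i$ is symmetric and nonincreasing up to its middle. Hence, among intervals of a given length, the first has the largest sum.

Second, let $1\le u\le N-K$, $s=\min(u,N-u)$ and $g=\lceil\max(m,\theta s)\rceil$. Then $u+g\le N$. For $u<i\le u+g$ we have $\min(i,N+1-i)\le s+g\le2g/\theta$, and so
$$\psi(u+g)-\psi(u)\ge\min(g,K\theta/2)\ge m.\tag{3}$$

We construct spaces $E_t\supseteq\mathcal C_t$ of dimension exactly $r$ such that
$$\rho_{E_t}(U)\ge\psi(|U|)\quad\text{for all }U.\tag{4}$$
For $|U|>N-K$ this is automatic, since $\rho_{E_t}(U)\ge r-(N-|U|)$ and the last $K$ increments of $\psi$ equal one.

To start, take the column space of a rational $N\times(r-m)$ Vandermonde matrix with distinct rows. Add $\mathcal B$, and enlarge the result to dimension $r$ with unit vectors. For $|U|\le N-K$, this space $E_1$ satisfies $\rho_{E_1}(U)\ge\min(|U|,r-m)\ge\psi(|U|)$.

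Suppose that $E_t$ satisfies (4). Since $K\ge m+1$, conditions (2) and (4) give the hypotheses of Lemma 1. Choose $\mathbf A(t)$ by that lemma. The space $\mathbf A(t)E_t+\mathcal B$ has dimension at most $r$, and we enlarge it to $E_{t+1}$ with unit vectors.

Let $|U|\le N-K$, and take the partition from Lemma 2. Equations (2)–(4) give $\rho_{E_t}(\Gamma(U_i))\ge\psi(|U_i|)+m$ for $i\ge1$. By subadditivity,
$$\rho_{E_{t+1}}(U)\ge|U_0|\,\psi(1)+\sum_{i\ge1}\psi(|U_i|)\ge\psi(|U|).$$
This completes the induction and proves $N_{\rm S}\le r$.

If weights generic over $\mathbb Q$ are given, keep them on all non-pivot links. Choose the matrices $G$ so that their entries and the given weights are jointly generic. Every application of Lemma 1 is then valid, and only pivot weights change.

It remains to show $N_{\rm C}=N$. Let $W$ be a nonempty proper subset of a layer. Applying (2) to the vertices with no in-neighbor in $W$, if there are any, shows that $W$ has at least $|W|+1$ out-neighbors. By Hall's theorem, fewer than $N$ independent paths can always be extended by one step while avoiding a given input node. Starting a new path at that node in each of the last $N$ layers gives $N$ independent paths. ∎

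### C. Lower bounds for model networks

We use a unique-path argument in the spirit of the distance bounds [8,9]. By (1), deleting the links that enter intervention points does not change $\mathcal C_{\Delta t}$. Delete them, and use only the $mn$ intervention points of the last $n$ layers, which we call *sources*.

A vertex is *reached* if some path leads to it from a source. It is *pure* if there is exactly one such path in total. A source *survives* if it starts the path of a pure vertex in the last layer. Among the source columns of the controllability matrix, the row of that vertex has exactly one nonzero entry, whatever the nonzero weights. Thus $N_{\rm S}$ is at least the number of surviving sources.

*Regular model.* Take $n=\lfloor(1-\varepsilon)\log_dN\rfloor$. Each layer has at most $md^n$ reached vertices. From a source, follow uniformly random outgoing links of the original network. By symmetry, the conditional probability that the next vertex is an intervention point or has another reached in-neighbor is at most
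$$m/N+md^{n+1}/(N-1)=O(N^{-\varepsilon}).$$
A union bound over sources and steps shows that whp all $mn$ sources survive. This is the lower bound in Theorem 2.

*Poisson model.* We may assume $\eta<S_{\rm out}$. Take $n=\lfloor(1-\eta/3)\log_cN\rfloor$. The expected number of reached vertices is at most $mn^2c^n$. Hence the event $\mathcal E$ that no layer has more than $N^{1-\eta/4}$ reached vertices holds whp.

Put $q=1-S_{\rm out}+\eta/3$, so that $e^{-c(1-q)}<q$. Fix a set $A$ of sources. Suppose that a layer has $a\le N^{1-\eta/4}$ reached vertices, of which $p$ are pure with source in $A$. Each non-input vertex of the next layer is then, independently, pure with source in $A$ with probability $p(c/N)(1-c/N)^{a-1}$. For large $N$, their number $p'$ satisfies
$$\mathbb E\,q^{p'}\le e^{-(1-o(1))c(1-q)p}\le q^p .$$

Let $P_t$ count the pure vertices of layer $t$ with source in $A$, plus the members of $A$ in later layers. Stop the process when a layer has too many reached vertices. Then $q^{P_t}$ is a supermartingale starting at $q^{|A|}$. So the probability that $\mathcal E$ holds and no member of $A$ survives is at most $q^{|A|}$.

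If $X$ counts the sources that do not survive, it follows that $\mathbb E\big[\binom Xj\mathbf 1_{\mathcal E}\big]\le\binom{mn}jq^j$. Thus for every fixed $j$,
$$\limsup_{N\to\infty}\Pr\big[X\ge(q+\eta/3)mn\big]\le\Big(\frac q{q+\eta/3}\Big)^j .$$
Letting $j\to\infty$ shows that whp at least $(S_{\rm out}-2\eta/3)mn$ sources survive. This proves Theorem 3(a). ∎

### D. Upper bound for regular networks

We compute in the bipartite configuration model. It is simple with probability bounded away from zero, and is uniform conditional on being simple [15].

#### 1. Expansion

Let $7\le u\le N/2$ and $w=\lfloor(1+\theta_0)u\rfloor$. If $\theta_0=\theta_0(d)\le1/7$ is small enough, then
$$\binom Nw\le\binom Nu^{1+\theta_0},\qquad \binom{dw}{du}\le2^{u/4}\le\binom Nu^{1/4},\qquad\binom{dN}{du}\ge\binom Nu^d.$$
The probability that some $u$ vertices have at most $w$ in-neighbors is therefore at most
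$$\binom Nu\binom Nw\binom{dw}{du}\Big/\binom{dN}{du}\le\binom Nu^{-1/2}.$$
These terms sum to $O(N^{-5/2})$.

For bounded $u$, a set of $u$ vertices with fewer than $u+m$ in-neighbors in a simple graph must have $u\ge d-m+1\ge3$. Such a set exists with probability $O(N^{2u+m-1-du})=O(N^{-3})$. The same estimates hold for out-neighbors. So whp, in all of the at most $N^2$ time steps, every set of $1\le u\le N/2$ vertices has at least $u+\max(m,\theta_0u)$ neighbors in each direction.

Now let $s=N-|U|<N/2$, and let $W$ be the complement of $\Gamma(U)$. The set $W$ has at most $s$ out-neighbors. If it is nonempty, then $|W|\le N/2$ and $s\ge|W|+\max(m,\theta_0|W|)$. This gives $s-|W|\ge\max(m,\theta_0s/2)$.

Hence whp every step satisfies (2) with $\theta=\theta_0/2$. Theorem 1 gives the statement about $N_{\rm C}$ in Theorem 2.

#### 2. The leading constant

Fix $0<\varepsilon<1$ and put $\kappa=(1+\varepsilon)m/\log d$. Choose $d'<d$ with $\kappa\log d'>m$, an integer $M$ with $\varepsilon\log(M/2)\ge m$, and then a sufficiently small $\beta>0$. Let $b=\lceil\log^3N\rceil$. We lower the increments of $\psi$ in two ranges:
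$$\delta_i^*=\begin{cases}\varepsilon/i,& b<i\le\beta N,\\ \kappa/(N+1-i),& b<N+1-i\le\beta N,\\ \delta_i,&\text{otherwise.}\end{cases}$$
Let $\psi^*$ be their partial sums, and redefine
$$r=\lceil\psi^*(N)\rceil\le(\kappa+\varepsilon)\log N+O(\log\log N).$$
We repeat the construction of Sec. B.2 with $\psi^*$ in (4). The initial step and the sets with $|U|>N-K$ are handled as before. We choose $E_t$ as a function of the time steps before $t$, so that it is independent of step $t$.

*Expansion of flats.* A *flat* is the set of all nodes whose rows in a basis matrix of $E_t$ lie in the span of some given rows. There are at most $(N+1)^r=e^{O(\log^2N)}$ flats. We claim that, with conditional probability $1-o(N^{-2})$, every set $U$ and flat $F\supseteq\Gamma(U)$ satisfy
$$|F|\ge M|U|\quad\text{if } b/2\le|U|\le\beta N,\tag{5}$$
$$N-|F|\le(N-|U|)/d'\quad\text{if } b\le N-|U|\le2\beta N.\tag{6}$$

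For fixed $F$ and $u=|U|$, a violation of (5) has probability at most $(eN/u)^u(Mu/N)^{du}\le e^{-u}$.

For (6), fix $F$ and $s=N-|U|$ with $N-|F|>s/d'$. Choose $n=\lceil s/d'\rceil$ nodes outside $F$ and expose their $dn$ outgoing links one at a time. In a violation these links have at most $s$ endpoints, so at least $(d-d')n$ of them repeat an earlier endpoint. Each does so with conditional probability at most $4d\beta$. The total probability is at most $2^{dn}(4d\beta)^{(d-d')n}\le e^{-n}$.

A union bound over flats and sizes proves the claim. We may therefore assume (2), (5) and (6) at every step.

*Replacing (3).* For $1\le u=|U|\le N-K$ we claim that
$$\rho_{E_t}(\Gamma(U))\ge\psi^*(u)+m.\tag{7}$$
If $F$ is the flat spanned by $\Gamma(U)$, the left side is at least $\psi^*(|F|)$. Consider the indices $u+1,\dots,u+g$ used in (3).

* If none of their increments was modified, (3) applies unchanged.
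* If one lies in the first modified range, then $b/2\le u\le\beta N$. By (5), $\psi^*(|F|)-\psi^*(u)\ge\varepsilon\log(M/2)\ge m$.
* If one lies in the second range, then $b\le N-u\le2\beta N$. By (6), $\psi^*(|F|)-\psi^*(u)\ge\kappa\log d'-o(1)\ge m$.

*Replacing subadditivity.* Let $1\le u=|U|\le N-K$. Split $U$ into at most $r$ pieces: the sets $U_1,\dots,U_n$ of Lemma 2 and the single elements of $U_0$. By (7), $\rho_{E_{t+1}}(U)$ is at least the sum of $\psi^*$ over the sizes of the pieces.

Let $u_1$ be the largest size and put $w=u-u_1$. Since $\psi^*=\psi$ up to $b$, the other pieces contribute at least $\psi(\min(w,b))$. Since $\delta^*_i\le\delta_i$, it suffices to prove
$$\psi(u)-\psi(u_1)\le\psi(\min(w,b)).$$
For $w\le b$ this is subadditivity. For $w>b$, condition (2) and the intersection bound of Lemma 2 give
$$N\ge u_1+(1+\theta)w-2r-mr^2 .$$
Hence $N-u\ge\theta w/2$. Also $u\le ru_1$, and therefore
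$$\psi(u)-\psi(u_1)\le K\log\frac u{u_1}+K\log\frac{N-u_1}{N-u}\le K\log r+K\log(1+2/\theta).$$
This is $(1+o(1))K\log\log N$, whereas $\psi(b)=(3+o(1))K\log\log N$.

The induction goes through, so whp $N_{\rm S}\le r$. Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

### E. Upper bound for Poisson networks

Put $\varepsilon=\eta/50$ and $\Lambda=\log_cN$, and define
$$\ell=\lfloor\varepsilon\Lambda\rfloor,\quad L=2\ell+\Big\lceil\frac{\Lambda}{1-2\varepsilon}\Big\rceil,\quad H=L+3\ell,\quad k=\lceil5m/\varepsilon\rceil,\quad R=k\ell .$$
For large $N$ we have $H\le(1+\eta)\Lambda$ and $R\ge2mH$. We choose $C(\eta)$ so that $k\le c/10$ and $c$ is large in terms of $\varepsilon$.

A *block* consists of $H+1$ consecutive layers, numbered $0,\dots,H$. We show that a typical block can annihilate $R$ prescribed dimensions. Distances, connectivity and cycles are understood inside the block, ignoring link directions.

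#### 1. Typical blocks

A vertex is *low* if it has in-degree below $c/2$ and lies outside layer $0$, or has out-degree below $c/2$ and lies outside layer $H$. For $v$ in layer $L+\ell$, let $Y(v)$ be the set of its ancestors in layer $L$. For $x$ in layer $0$ and a vertex set $Q$, let $F(x,Q)$ be the set of vertices in layer $L$ reached from $x$ by directed paths avoiding $Q$.

**Lemma 3.** *Whp a block has the following properties, in which case we call it typical.*

* **(P1)** *Every ball of radius $3\ell$ induces a graph with at most one cycle.*
* **(P2)** *Every connected set of $s\ge\ell$ vertices contains fewer than $s/3$ low vertices.*
* **(P3)** *If each vertex of a set $U$ in one layer has at least $c/3$ out-neighbors in a set $W$, then $|W|\ge\min(c^{1-\varepsilon}|U|,N/100)$.*
* **(P4)** *If $|Q|<R$, $|F(x,Q)|\ge N/200$ and $|Y(v)|\ge\log^3N$, then $F(x,Q)$ meets $Y(v)$.*

*Proof.* There are at most $4^{s-1}$ rooted plane trees on $s$ vertices. So the expected number of $s$-vertex trees in the block is at most $(H+1)N(8c)^{s-1}$.

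If (P1) fails, a breadth-first search gives a tree on $s\le12\ell+1$ vertices with two additional links. These links contribute a factor of at most $s^4(c/N)^2$. The total expectation is at most $N^{24\varepsilon-1+o(1)}\to0$.

If (P2) fails, some tree on $s\ge\ell$ vertices has at least $s/6$ vertices of low in-degree, or at least $s/6$ of low out-degree. Degrees of one kind are independent. Each is below $c/2$ with probability at most $e^{-c/8}$, even conditional on the presence of the tree. The expectation is at most
$$\sum_{s\ge\ell}(H+1)N(8c)^{s-1}2^{s+1}e^{-cs/48},$$
which tends to zero when $c/\log c$ is large in terms of $\varepsilon$.

If (P3) fails, we may shrink $U$ to a size $u\le N/100$ and enlarge $W$ to the size $w=\lfloor\min(c^{1-\varepsilon}u,N/100)\rfloor\ge u$. Put $y=w/N$. A time step has at most $y^{-4w}$ such pairs of sets. Each pair spans at least $cu/3$ links with probability at most $(3ey)^{cu/3}\le y^{cu/6}$. For $c^\varepsilon\ge48$, the failure probability per time step is at most
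$$\sum_{u\ge1}\min(cu/N,1/100)^{cu/12}=O(N^{-2}).$$

For (P4), condition on the links up to layer $L$ and on $|Y(v)|$. The set $Y(v)$ is then uniformly distributed, so the failure probability for given $x,Q,v$ is at most $e^{-\log^3N/200}$. There are only $e^{O(\log^2N)}$ such triples. ∎

We use (P1) through the following observation. Let $P$ be a path, possibly a single vertex, in a ball $B$ of radius $3\ell$. Call a link between $P$ and $B-P$ *free* if it leads into a tree component of $B-P$ that has no other link to $P$. Since $B$ has at most one cycle,

$(\star)$ *all but at most two of the links of $B$ that touch $P$ and are not links of $P$ are free.*

Indeed, the only possible exception is one chord of $P$, one component containing a cycle, or one component attached twice.

#### 2. Cancelling ahead of schedule

The next lemma selects the *good* vertices, at which cancellations will take place. It also gives each vertex a *lead* $\lambda$, the number of steps by which it must be ahead of schedule.

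**Lemma 4.** *In a typical block, the vertices can be divided into good and bad ones, and given integer leads $0\le\lambda<\ell$, so that:*

* *(a) A directed path on $\ell$ vertices contains at most $\ell/3$ bad vertices.*
* *(b) A good vertex outside layer $H$ has at least $c/3$ good out-neighbors.*
* *(c) For each link $u\to v$, $\lambda(u)\ge\lambda(v)+1$ if $v$ is bad, and $\lambda(u)\ge\lambda(v)-1$ if $v$ is good.*
* *(d) A good vertex $v$ outside layer $0$ has at least $c/3$ good in-neighbors $u$ with $\lambda(u)=\max(\lambda(v)-1,0)$. We call these its parents.*

*Proof.* For a vertex set $W$, let $\sigma(W)$ be three times its number of low vertices, minus $|W|$. Call $W$ *heavy* if it is connected and $\sigma(W)\ge1$. These sets resemble the islands used in the study of anchored expansion [16]. By (P2), a heavy set has fewer than $\ell$ vertices.

A neighbor of $v$ is *suspect for $v$* if it lies in a heavy set that avoids $v$. Declare $v$ bad if it is low or has at least seven suspect neighbors.

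*Claim.* Let $P$ be a path on at most $\ell$ vertices, more than a third of them bad. Then $P$ lies in a heavy set. This set can be chosen to avoid any one given vertex $v\notin P$ adjacent to an end of $P$.

To prove the claim, apply $(\star)$ to $P$, extended by $v$ if $v$ is given, in a ball centered on $P$. Each $w\in P$ that is bad but not low has three suspect neighbors joined to it by free links. Their heavy sets lie in the ball and avoid $w$, so they stay inside the corresponding tree components. All these sets are therefore disjoint from each other, from $P$ and from $v$. Their union with $P$ is connected and has
$$\sigma\ge3\,\#\{\text{bad vertices of }P\}-|P|\ge1 .$$

Since heavy sets have fewer than $\ell$ vertices, the claim gives (a). Applied to a single vertex, it shows that a bad vertex is suspect for all its neighbors. This gives (b), because $c/2-6\ge c/3$.

Define the *score* of a directed path $u_0\to\dots\to u_n$, $n\ge0$, as the number of bad vertices minus the number of good vertices among $u_1,\dots,u_n$. Let $\lambda(u)$ be the largest score of a path starting at $u$. Then (c) is immediate.

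If $n\ge\ell$, split $u_1,\dots,u_n$ into segments of $\ell$ vertices and a remainder. By (a), each full segment scores at most $-\ell/3$. The remainder lies among the last $\ell$ vertices, so it scores at most $\ell/3$. Thus a path of positive score has $n<\ell$, and $\lambda<\ell$.

For (d), let $u$ be one of the at least $c/2-6$ in-neighbors of $v$ that are not suspect for $v$. It is good. Suppose that $\lambda(u)>0$, and take a path attaining this score. At least half of its vertices are bad. If it avoided $v$, the claim would make $u$ suspect. So its first link is $u\to v$, and $\lambda(u)\le\lambda(v)-1$. Together with (c), this proves (d). ∎

#### 3. Independent paths

**Lemma 5.** *In a typical block, let $v$ be a good vertex of layer $L+\ell$. Let $X$ be a set of at most $R$ vertices of layer $0$, joined to layer $L$ by $|X|$ independent paths. Then $X$ is joined to $Y(v)$ by $|X|$ independent paths.*

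*Proof.* By $(\star)$, some parent of $v$ is attached to $v$ by a free link. Iterating Lemma 4(d) inside its tree component gives $|Y(v)|\ge(c/3)^{\ell-1}\ge\log^3N$.

By Menger's theorem, it suffices to show that no set $Q$ with $|Q|<|X|$ separates $X$ from $Y(v)$. One of the given paths, starting at some $x\in X$, avoids $Q$. Let $P$ consist of its first $\ell$ vertices.

Apply $(\star)$ in the ball around $x$. By Lemma 4(a,b), at least $2\ell c/9-\ell-2\ge R$ free links point from $P$ to good vertices. They enter distinct tree components, and one of these components avoids $Q$. Follow good out-neighbors inside it for $\ell$ steps. This gives at least $(c/3)^\ell\ge R$ good vertices in one layer of index at most $2\ell$, all reached from $x$ while avoiding $Q$.

By (P3), a set $U$ of at least $R$ good vertices in one layer has at least
$$\min(c^{1-\varepsilon}|U|,N/100)-R\ \ge\ \min(c^{1-2\varepsilon}|U|,N/200)$$
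good out-neighbors outside $Q$. The choice of $L$ now gives $|F(x,Q)|\ge N/200$, and (P4) completes the proof. ∎

#### 4. Annihilating a subspace

**Lemma 6.** *Give a typical block weights $w_{uv}$ generic over a field $\mathbb F\subseteq\mathbb R$. Let $V$ be a space of states in layer $0$, spanned by at most $R$ vectors in $\mathbb F^N$. Then some weights can be replaced by nonzero elements of $\mathbb F(w)$ so that the block maps $V$ to zero.*

*Proof.* Keep the weights up to layer $L$, and let $\mathbb F'$ be the field they generate over $\mathbb F$. Let the image of $V$ in layer $L$ have dimension $r\le R$, and choose a basis matrix for it over $\mathbb F'$. Denote its rows by $h_y$. For later vertices put
$$h_v=\sum_{u\to v}a_{uv}h_u,$$
where $a_{uv}$ are the final weights. We must make $h$ vanish on layer $H$.

*Spanning.* For every good $v$ in layer $L+\ell$, the vectors $h_y$ with $y\in Y(v)$ have rank $r$. To see this, note that by the Cauchy–Binet formula and Lindström's lemma there is a set $X$ in layer $0$ with $\rho_V(X)=|X|=r$ that is joined to layer $L$ by $r$ independent paths. Lemma 5 joins $X$ to $Y(v)$. Weight one on these paths and zero elsewhere gives the image of $V$ rank $r$ on $Y(v)$. Generic weights give at least the same rank.

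*Levels.* For $v$ in layer $t$, define
$$o(v)=\min\{\ell,\ \max(0,\ t+\lambda(v)-L-2\ell)\},\qquad S(v)=\{j:\ k\,o(v)<j\le r\}.$$
The set $S(v)$ lists the coordinates of $h_v$ that may still be nonzero. It is the full index set in layer $L+\ell$ and is empty in layer $H$. Lemma 4(c,d) gives the following.

* If $v$ is bad, then $S(u)\subseteq S(v)$ for every in-neighbor $u$.
* If $v$ is good, all its parents have the same set $S(v)\cup J(v)$, where $J(v)$ is disjoint from $S(v)$ and $|J(v)|\le2k$. This set contains $S(u)$ for every in-neighbor $u$.

The *cone* of $v$ is the subgraph induced by $v$ and its ancestors in layers $L$ and later. Call $v$ *clean* if its cone is a tree. We choose the weights layer by layer, maintaining two statements from layer $L+\ell$ onwards.

1. The vector $h_v$ is supported on $S(v)$. Its entries are rational functions over $\mathbb F'$ of the original weights in the cone of $v$.
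2. If $v$ is good and clean, the entries of $h_v$ on $S(v)$ are generic over $\mathbb F'$.

*Initial layer.* Keep the weights up to layer $L+\ell$. Statement 1 is clear. For good and clean $v$ we have $h_v=\sum_{y\in Y(v)}\pi_yh_y$, where $\pi_y$ is the product of the weights on the unique path from $y$ to $v$. The $\pi_y$ are generic over $\mathbb F'$, since each contains its own first link. By the spanning property, the entries of $h_v$ are $r$ independent linear forms in the $\pi_y$. This proves statement 2.

*Induction step.* At a bad vertex keep all weights; statement 1 is inherited.

Let $v$ be good, and write $J=J(v)$ and $n=|J|$. By $(\star)$, at least $c/3-2\ge2k+1$ parents of $v$ are attached by free links. These parents are clean and have disjoint cones. Choose $u_0,\dots,u_n$ among them.

By induction, the entries of $h_{u_0},\dots,h_{u_n}$ on $S(v)\cup J$ are jointly generic over $\mathbb F'$. In particular, any $n$ of their restrictions to $J$ are linearly independent. Keep all weights entering $v$ except those from $u_1,\dots,u_n$, and determine these $n$ weights by the condition $h_v|_J=0$.

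By Cramer's rule, each new weight has the form $\alpha\,w_{u_0v}+\alpha'$. Here $\alpha\ne0$, and both $\alpha$ and $\alpha'$ are rational functions over $\mathbb F'$ of the other original weights. So the new weights are nonzero, and statement 1 holds.

Suppose in addition that $v$ is clean. Then all its in-neighbors have disjoint cones. Let $\mathbb F''$ be generated over $\mathbb F'$ by the entries of $h_{u_0}|_J$ and by the original weights in the cone of $v$ outside the cone of $u_0$. The new weights lie in $\mathbb F''$, so
$$h_v|_{S(v)}=w_{u_0v}\,h_{u_0}|_{S(v)}+(\text{a vector over }\mathbb F'').$$
The entries of $h_{u_0}|_{S(v)}$ are generic over $\mathbb F''$, which proves statement 2.

In layer $H$, statement 1 says that $h_v=0$. ∎

#### 5. Proof of Theorem 3(b)

Put $t_i=\Delta t-iH$ for $0\le i\le n$, where $1\le t_n\le H$. Block $i\ge1$ runs from layer $t_i$ to layer $t_{i-1}$. The blocks use disjoint time steps, so they are atypical independently, each with the same probability $p=o(1)$.

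Start with weights generic over $\mathbb Q$, and process the blocks in chronological order. Write $D_i=\dim\mathcal C_{t_i}$, so that $D_n\le mH$. In a typical block $i$, apply Lemma 6 to $\min(R,D_i)$ basis vectors of $\mathcal C_{t_i}$, chosen over the field generated by the earlier original weights. The inputs add at most $mH$ dimensions during a block, so
$$D_{i-1}\le\max(D_i-R,0)+mH .$$
In an atypical block, keep the weights; then $D_{i-1}\le D_i+mH$.

Let $\zeta_i=-1$ for a typical block and $\zeta_i=1$ otherwise. Since $R\ge2mH$, iterating these inequalities gives
$$D_0\le mH\Big(1+\max_{0\le j\le n}\sum_{i=1}^j\zeta_i\Big).$$
The maximum is positive with probability at most $\sum_{j\ge1}2^jp^{j/2}=o(1)$, uniformly in $\Delta t$. Hence whp $N_{\rm S}\le mH\le(1+\eta)m\log_cN$.

Finally, let $\Delta t\ge N$ and consider the last $N$ layers. The failure probability of (P3) is $O(N^{-2})$ per step, so whp it holds throughout them. Let $W_{\Delta t}$ be the whole last layer, and let $W_t$ consist of the vertices with at least $c/3$ out-neighbors in $W_{t+1}$.

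Given $|W_{t+1}|\ge3N/4$, each vertex of layer $t$ belongs to $W_t$ independently with probability at least $0.9$. So whp every $W_t$ has at least $3N/4$ vertices, and a fixed input node lies in $W_t$ for at least $N/2$ values of $t$.

Start a path at each such time, until $\lfloor N/200\rfloor$ paths have been started. By (P3), any $j\ge1$ current endpoints in $W_t$ have at least $2j$ out-neighbors in $W_{t+1}$. Hall's theorem therefore extends the paths independently into $W_{t+1}$ while avoiding that input node. This gives $N_{\rm C}\ge\lfloor N/200\rfloor$. ∎
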